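# Exact Envelopes for Hamilton-Jacobi Reachability with Bounded Linearization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear differential game can be certified with a linear model by handing the linearization error to an adversary. We ask what this loses: what is the worst value over all input-affine, Lipschitz, time-varying systems that obey the same error bound? For convex Lipschitz terminal costs, we show that nothing is lost in the *Avoid* game, while the *Reach* game has two regimes. If the control dominates the disturbance and the error lies in the drift, the worst value is the Hopf formula, even where that formula fails to solve the game with antagonistic error. If the disturbance is unmatched, however weak it is, it can signal to the error through the state. A single drift error, chosen independently of the cost, then reproduces the antagonistic value to any prescribed accuracy. These results determine the worst value for every underactuated model with a norm bound on the error and, for drift errors, for every single-input model with constant input matrices. Finally, for a scalar unmatched disturbance of size $\eta$, with constant input directions and a constant norm bound on the error, reaching any level between the two regimes requires a Lipschitz constant of order exactly $\log(1/\eta)$.

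## I. Introduction

Safety certificates for high-dimensional systems are often computed from a simple model and a bound on its error. To improve such a certificate, one needs to know whether its conservativeness comes from the bound or from the way the bound is used.

*Hamilton-Jacobi reachability* (HJR) describes the states from which a controller can reach or avoid a target through the value of a differential game [2]. For linear dynamics, the Hopf formula replaces the state grid with a pointwise optimization [3]. Sharpless, Chow and Herbert [1] extended this approach to nonlinear dynamics by making the linearization error an additional adversary, the *antagonistic error*. They proved that the value $V_\delta$ of the resulting linear game is conservative; see also [4]. In the *Reach* game, their Hopf value $\phi$ is justified only when it equals $V_\delta$. This is ensured by a convexity condition that the error itself may destroy. The recent enclosures of Sutavani and Vaidya [5] likewise apply to the Hopf value only when it is exact.

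The true error, however, is a continuous function that the controller knows. It cannot change its mind as an adversary can. It is therefore natural to ask whether $V_\delta$ is really the envelope of the values of the nonlinear systems it covers.

Several earlier results bear on the case of a single player. Shafa and Ornik [6] under-approximate the states reachable by all systems consistent with local data. Wetzlinger, Kulmburg and Althoff [7] obtain inner approximations of nonlinear reachable sets by a Minkowski difference. The closest work is the classical theorem of Barabanova and Subbotin [8] (see also [9]): in a linear game with a convex target, continuous feedback does no more for an evader than open-loop controls. Brykalov [10] showed that convexity of the target matters there. For drift errors and no disturbance, Theorem 3(a) below is essentially the theorem of [8], and its proof uses the same fixed-point idea. A parallel for smooth Hamiltonians is the monotonicity of variational solutions [11].

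In this work we study the envelope when both a control and a disturbance are present. The principal result is that an arbitrarily weak unmatched disturbance removes the obstruction of [8] entirely. The disturbance writes its choice of error into a small displacement of the state, and a fixed vector field reads it. Signalling through the state goes back to Witsenhausen [12]. Here the message must also be carried by a continuous vector field while the control acts against it.

Our contributions are as follows.

1. For convex costs, $\phi$ is a safe *Reach* value whenever the true Hamiltonian is concave in the costate, whatever the size of the error. For costs depending on one linear functional, a weaker condition suffices (Theorem 3).
2. For convex costs, the antagonistic value is always the exact *Avoid* envelope (Theorem 4).
3. With an unmatched disturbance, one drift error approximates both antagonistic values for all Lipschitz costs at once (Theorem 5).
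4. For convex costs, we classify the *Reach* envelope for underactuated models with a norm bound on the error, and for drift errors in single-input models with constant input matrices (Corollary 2).
5. For a scalar disturbance with constant input directions and a constant error set, we find the order of the Lipschitz constant at which the regime changes (Theorem 6).

Remark 2 lists the cases that remain open.

## II. Preliminaries

Fix $I=[t,T]$ and nonempty compact convex input sets $\mathcal U,\mathcal D$. The linear model on $\mathbb R^n$ is
$$\ell(x,u,d,\tau)=A(\tau)x+B_1(\tau)u+B_2(\tau)d+c(\tau),$$
with continuous coefficients. The error set is $\mathcal E(\tau)=\Delta(\tau)\mathcal E_0$, where $\Delta$ is a continuous matrix function and $\mathcal E_0\ni0$ is compact and convex. This includes balls and boxes of continuously varying size.

Let $\mathcal F$ be the set of systems $f=\ell+g$ in which $g(x,u,d,\tau)\in\mathcal E(\tau)$ is continuous, uniformly Lipschitz in $x$, and affine in $(u,d)$. The Lipschitz constant may depend on $g$. If $g=g(x,\tau)$, we call it a *drift error*. The corresponding systems form $\mathcal F_0\subset\mathcal F$.

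**Running Example** (Double integrator). *Let*
$$\dot x_1=x_2+\eta d+g(x,\tau),\qquad \dot x_2=u,$$
*with $|u|,|d|\le1$, $|g|\le\delta$, $\eta\ge0$, and terminal cost $J(x)=|x_1|-\bar r$.*

### A. Hamilton-Jacobi Reachability Problem

Throughout, $J$ is $\kappa$-Lipschitz with $\kappa>0$. Player I chooses $u$ and Player II chooses $d$. The *Reach* and *Avoid* values are
$$V_f(x,t)=\sup_{\mathfrak d}\inf_{u(\cdot)}J(\xi(T)),\qquad V_f^-(x,t)=\inf_{\mathfrak d}\sup_{u(\cdot)}J(\xi(T)).$$
Here $\mathfrak d$ ranges over non-anticipative strategies and $\xi$ is the trajectory of $f$ from $(x,t)$. The Hamiltonians are $H_f=\min_u\max_d p\cdot f$ and $H_f^-=\max_u\min_d p\cdot f$.

The values with antagonistic error, $V_\delta$ and $V_\delta^-$, are those of $\dot\xi=\ell+\varepsilon$ when Player II also chooses $\varepsilon(\tau)\in\mathcal E(\tau)$. Put
$$H_0(p,\tau)=\min_u p\cdot B_1(\tau)u+\max_d p\cdot B_2(\tau)d,\qquad H_\delta=H_0+\max_{\varepsilon\in\mathcal E(\tau)}p\cdot\varepsilon .$$
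Define $H_0^-$ and $H_\delta^-$ by exchanging min and max. Our objects are the *exact envelopes*
$$\overline V=\sup_{f\in\mathcal F}V_f,\qquad \overline V_0=\sup_{f\in\mathcal F_0}V_f,$$
and the corresponding infima of $V_f^-$.

We call $W$ a supersolution for $H$ if $\partial_\tau\psi+H(x,\nabla\psi,\tau)\le0$ wherever $W-\psi$ has a local minimum, with $\psi$ of class $C^1$.

**Theorem 1** (Evans–Souganidis 84 [13]; see also [14]). *Each value above is continuous, is Lipschitz in $x$, and satisfies the dynamic programming principle. It is the viscosity solution of $\partial_\tau V+H(x,\nabla V,\tau)=0$, $V(\cdot,T)=J$, for the Hamiltonian of its game. It lies below every continuous supersolution that is Lipschitz in $x$ and at least $J$ at time $T$. Since min and max commute in these Hamiltonians, the value is unchanged if the non-anticipative strategy is given to Player I instead.*

The boundedness assumptions in [13] are removed by finite speed of propagation.

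### B. The Hopf Formula

Let $\dot\Phi=-\Phi A$ with $\Phi(T)=\mathrm{Id}$, and let $z=\Phi(\tau)x+\int_\tau^T\Phi c$. For convex $J$ with conjugate $J^\star$, the Hopf value is
$$\phi(x,t)=\max_p\Big\{p\cdot z-J^\star(p)+\int_t^TH_\delta(\Phi(\tau)^\top p,\tau)\,d\tau\Big\},\tag{1}$$
where $z$ is evaluated at $(x,t)$.

**Theorem 2** (Bardi–Evans 84 [15]). *If $H=H(p)$ is continuous and $J$ is convex and Lipschitz, the viscosity solution is $\max_p\{p\cdot x-J^\star(p)+(T-\tau)H(p)\}$.*

For time-dependent Hamiltonians, (1) can be strictly smaller than $V_\delta$.

The change of variables $x\mapsto z$ removes $A$ and $c$ and multiplies $B_1,B_2,\Delta$ by $\Phi$. It preserves $J$, the classes $\mathcal F$ and $\mathcal F_0$, and the hypotheses of Theorems 3–5. In the proofs of those theorems and their lemmas we therefore take $A=0$, $c=0$, $\Phi=\mathrm{Id}$. Then $V_\delta$ and $V_\delta^-$ are $\kappa$-Lipschitz in $x$, and all velocities $B_1u+B_2d+\varepsilon$ have norm at most some $M>0$.

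## III. Exact Envelopes

We begin with two general bounds. The first is the guarantee of [1].

**Lemma 1.** *For $f\in\mathcal F$, we have $V_f\le V_\delta$ and $V_f^-\ge V_\delta^-$. If $J$ is convex, then*
$$\phi\le\overline V_0\le\overline V\le V_\delta .$$

*Proof.* The first claims follow by comparison from $H_f\le H_\delta$ and $H_f^-\ge H_\delta^-$.

For $\mu>0$, let $e_\mu(p,\tau)$ be the projection of $\Delta(\tau)^\top p/\mu$ onto $\mathcal E_0$. It is continuous, is Lipschitz in $p$, and maximizes $p\cdot\Delta e-\mu|e|^2/2$ over $\mathcal E_0$. With $R=\max_{\mathcal E_0}|e|$, this gives
$$p\cdot\Delta(\tau)e_\mu(p,\tau)\ge\max_{\varepsilon\in\mathcal E(\tau)}p\cdot\varepsilon-\mu R^2/2.\tag{2}$$
Fix $p$, take $g=\Delta(\tau)e_\mu(p,\tau)$, and let $d(\tau)$ maximize $p\cdot B_2(\tau)d$. For every control,
$$J(\xi(T))\ge p\cdot\xi(T)-J^\star(p)\ge p\cdot x-J^\star(p)+\int_t^TH_\delta(p,\tau)\,d\tau-\mu R^2(T-t)/2 .$$
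Let $\mu\to0$ and maximize over $p$. ∎

### A. Reach Games with a Dominant Control

**Theorem 3.** *Let $J$ be convex and $f\in\mathcal F$. Assume one of the following.*

*(a) $H_f(x,\cdot,\tau)$ is concave for all $(x,\tau)$.*

*(b) $J(x)=j(q\cdot x)$ with $q\neq0$, and $H_f(x,p,\tau)+H_f(x,-p,\tau)\le0$ for all $(x,p,\tau)$.*

*Then $V_f(x,t)\le\phi(x,t)$ for every $x$.*

Condition (a) is the usual requirement that the control have more authority than the disturbance. It is imposed on the true system, and nothing is required of $H_\delta$. Condition (b) asks only that the control's velocity set be at least as wide as the disturbance's in every direction.

*Proof.* **(a)** By concavity and homogeneity, $H_f(x,p,\tau)=\min_{v\in F(x,\tau)}p\cdot v$, where
$$F(x,\tau)=\{v\mid p\cdot v\ge H_f(x,p,\tau)\ \ \forall p\}$$
is nonempty, compact and convex. Let $\mathcal K\subset C(I,\mathbb R^n)$ be the compact convex set of $M$-Lipschitz paths starting at $x$. For $y\in\mathcal K$, let $\Gamma_0(y)$ be the set of $\xi\in\mathcal K$ with $\dot\xi(\tau)\in F(y(\tau),\tau)$ a.e. Equivalently,
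$$p\cdot(\xi(b)-\xi(a))\ge\int_a^bH_f(y(\tau),p,\tau)\,d\tau\quad\text{for all }p\text{ and all }a<b .$$
Thus $\Gamma_0$ has a closed graph and nonempty convex values. By the minimax theorem and $H_f\le H_\delta$,
$$\min_{\xi\in\Gamma_0(y)}J(\xi(T))=\sup_p\Big\{p\cdot x-J^\star(p)+\int_t^TH_f(y(\tau),p,\tau)\,d\tau\Big\}\le\phi(x,t).$$
Hence $\Gamma(y)=\{\xi\in\Gamma_0(y)\mid J(\xi(T))\le\phi(x,t)\}$ also has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [16], it has a fixed point $\xi$.

If $v\in F(y,\tau)$ and $d\in\mathcal D$, then $p\cdot v\ge\min_up\cdot f(y,u,d,\tau)$ for all $p$. So $v$ belongs to the compact convex set $f(y,\mathcal U,d,\tau)$. Player I can therefore play the least-norm $u$ with $f(\xi(\tau),u,d(\tau),\tau)=\dot\xi(\tau)$. This strategy is measurable and non-anticipative, and it reproduces $\xi$ against every disturbance. Theorem 1 gives $V_f(x,t)\le J(\xi(T))\le\phi(x,t)$.

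**(b)** Let $v_\pm$ be the *Reach* values of $f$ for the costs $\pm q\cdot x$, and put $m_\pm=\int_t^TH_\delta(\pm q,\tau)\,d\tau$. For these costs the antagonistic value is an affine classical solution, so Lemma 1 gives $v_\pm(x,t)\le\pm q\cdot x+m_\pm$. The function $-v_-$ solves the equation with Hamiltonian $-H_f(x,-p,\tau)\ge H_f(x,p,\tau)$ and terminal value $q\cdot x$. By comparison,
$$v_++v_-\le0\quad\text{on }\mathbb R^n\times I.\tag{3}$$

Fix $x$ and $\gamma>\phi(x,t)$. Taking $p=0$ in (1) gives $\gamma>\inf j$. So $\{j\le\gamma\}$ is a closed interval with endpoints $a<b$, possibly infinite.

If $b$ is finite, any $\lambda\in\partial j(b)$ is positive and $J^\star(\lambda q)=\lambda b-\gamma$. Taking $p=\lambda q$ in (1) gives $q\cdot x+m_+<b$, and hence $v_+(x,t)<b$. Similarly, $v_-(x,t)<-a$ if $a$ is finite. Define
$$W=(v_+-b)^++(v_-+a)^+,$$
omitting any term with an infinite endpoint. Then $W(x,t)=0$.

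Each term is itself a *Reach* value of $f$, because continuous nondecreasing maps commute with sup and inf. By (3) and $a<b$, the closed sets $\{v_+\ge b\}$ and $\{v_-\ge-a\}$ are disjoint. Near every point, one of the terms therefore vanishes identically. So $W$ is a viscosity solution, and its terminal value is $\operatorname{dist}(q\cdot x,[a,b])$. Since $J\le\gamma+\operatorname{Lip}(j)W(\cdot,T)$, comparison gives $V_f(x,t)\le\gamma$. ∎

As in [1], the error need only be bounded on the feasible tube.

**Corollary 1** (Error on the feasible tube). *Let $J$ be convex and $H_0(\cdot,\tau)$ concave for all $\tau$. Let $f=\ell+g(x,\tau)$ with $g$ continuous and Lipschitz in $x$. Suppose $g(y,\tau)\in\mathcal E(\tau)$ whenever some trajectory of $f$ from $(y,\tau)$ ends in $\{J\le0\}$. If $\phi(x,t)\le0$, then $V_f(x,t)\le\phi(x,t)$.*

*Proof.* Let $\tilde g$ be the projection of $g$ onto $\mathcal E(\tau)$. It is a drift error. The proof of Theorem 3(a) gives a strategy of Player I for $\ell+\tilde g$ under which every play ends with $J\le\phi(x,t)\le0$.

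Run $f$ backward from the endpoint of a play, using the same inputs. Along this trajectory $g=\tilde g$, so by uniqueness it coincides with the play. The same strategy therefore works for $f$. ∎

**Remark 1.** The controller in Theorem 3 depends on $f$, and the proof does not compute it. The maximization in (1) may be nonconcave. A *Reach* certificate needs its global maximum or an upper bound on it.

### B. Avoid Games

**Theorem 4.** *Let $J$ be convex. For every $\sigma>0$ there is a drift error $g$ such that*
$$V_\delta^-\le V^-_{\ell+g}\le V_\delta^-+\sigma\quad\text{on }\mathbb R^n\times I .$$

Here the error steers toward convex sets, which can be done continuously. The proof is a smoothed form of extremal aiming [9].

*Proof.* We first check that $V_\delta^-$ is convex in $x$. Replace $H_\delta^-$ by a piecewise constant approximation in time. The resulting solution is convex and $\kappa$-Lipschitz by repeated use of Theorem 2. By comparison, it converges uniformly to $V_\delta^-$ as the mesh tends to zero.

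For $\lambda>0$, let
$$W(x,\tau)=\min_y\{V_\delta^-(x+y,\tau)+|y|^2/(2\lambda)\}.$$
Then $V_\delta^--\lambda\kappa^2/2\le W\le V_\delta^-$. By convexity, $\nabla W$ exists, is jointly continuous, and is $1/\lambda$-Lipschitz in $x$. Moreover, $W$ is a supersolution for $H_\delta^-$, since it is an attained minimum of translates of a solution.

Take $g(x,\tau)=\Delta(\tau)e_\mu(-\nabla W(x,\tau),\tau)$, which is a drift error. A test function touching $W$ from below has spatial gradient $p=\nabla W$. At this $p$, (2) gives
$$H_0^-(p,\tau)+p\cdot g\le H_\delta^-(p,\tau)+\mu R^2/2 .$$
Thus $W+\lambda\kappa^2/2+\mu R^2(T-\tau)/2$ is a supersolution for $\ell+g$ and is at least $J$ at time $T$. Choose $\lambda$ and $\mu$ small, and apply Theorem 1 and Lemma 1. ∎

### C. Signalling through the State

We say that the disturbance *commands* a unit vector $\nu$ at time $\tau$ if
$$\lambda\mapsto H_0(p+\lambda\nu,\tau)\text{ is convex for every }p,\qquad H_0(\nu,\tau)+H_0(-\nu,\tau)>0.\tag{4}$$
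The main example is an *unmatched* disturbance, meaning that for some $\nu$, the function $\nu\cdot B_1(\tau)u$ is constant on $\mathcal U$ while $\nu\cdot B_2(\tau)d$ is not constant on $\mathcal D$. This condition does not involve the size of the disturbance.

We now state the principal result.

**Theorem 5.** *Suppose that at almost every $\tau\in I$ the disturbance commands some direction. For every $\sigma>0$ there is a drift error $g$, smooth in $x$, with the following property. For every $\kappa$ and every $\kappa$-Lipschitz cost $J$, convex or not,*
$$0\le V_\delta-V_{\ell+g}\le\kappa\sigma,\qquad 0\le V^-_{\ell+g}-V^-_\delta\le\kappa\sigma\qquad\text{on }\mathbb R^n\times\{t\}.$$

The error will consist of thin periodic lanes in the coordinate $\nu\cdot x$, each carrying one error vector. The disturbance selects an error by entering its lane. Lanes move at different speeds and must cross. At each crossing the error is briefly switched off, and the disturbance carries the state through at a reduced speed. The first lemma builds the lanes.

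**Lemma 2** (Lanes). *Let $v_0,\dots,v_N\in\mathbb R$, $\beta>0$ and $0<\theta<1$. There exist*

- *a number $\omega>0$,*
- *a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ outside a set of measure at most $\theta$, and*
- *smooth $\psi_1,\dots,\psi_N\ge0$ on $\mathbb R\times[0,1]$, periodic in the first variable, vanishing for $s$ near $0$ and $1$, with $\sum_i\psi_i\le1$,*

*with the following property. For each $i\ge1$ and $y_0\in\mathbb R$, there is a piecewise constant $m:[0,1]\to[v_0-\beta,v_0+\beta]$ such that the path $y(s)=y_0+\int_0^s(\chi v_i+(1-\chi)m)$ satisfies*
$$\psi_k(y',s)=\chi(s)\mathbf 1_{k=i}\quad\text{for all }k,\text{ whenever }|y'-y(s)|\le\omega.\tag{5}$$

*Proof.* Passing to the frame $y-v_0s$, assume $v_0=0$. Choose $\mu\in(0,1)$ with $\mu|v_i|\le\beta$ for all $i$, and put $\rho=\beta\theta$. Take distinct points $c_1,\dots,c_N$ on the circle $\mathbb R/\rho\mathbb Z$. There are only finitely many $a\in[0,1]$ at which two of the points $c_i+v_ia$ coincide.

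Choose a smooth $\hat\chi:[0,1]\to[0,1]$ that vanishes near these values, near $1$, and on $[0,\mu\theta/2]$, and that equals $1$ outside a set of measure at most $\mu\theta$. Solve
$$\dot a=\mu+(1-\mu)\hat\chi(a),\qquad a(0)=0,$$
up to the time $S\ge1$ at which $a=1$. Put $\chi(s)=\hat\chi(a(s))$. Then $\chi=0$ on $[0,\theta/2]$. Since $\dot a\ge\mu$, we have $\chi<1$ for a total time of at most $\theta$.

The lanes $y_i(s)=c_i+v_ia(s)$ satisfy
$$\dot y_i=\chi v_i+(1-\chi)\mu v_i .$$
On the support of $\chi$, their mutual distances on the circle are at least $5\omega$ for some $0<\omega\le\rho/5$. Let $\psi:\mathbb R\to[0,1]$ be smooth and $\rho$-periodic, equal to $1$ within $\omega$ of $\rho\mathbb Z$ and to $0$ beyond distance $2\omega$. Set $\psi_i(y,s)=\chi(s)\psi(y-y_i(s))$. At each point at most one $\psi_i$ is nonzero.

During $[0,\theta/2]$, constant speeds $|m|\le\beta$ reach an interval of length $\rho$. So the path can join lane $i$, modulo $\rho$, at time $\theta/2$. Afterwards take $m=\mu v_i$. This gives (5) on $[0,S]$. Finally, divide both $y$ and $s$ by $S$, which preserves all speeds. ∎

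**Lemma 3** (One step). *Suppose the disturbance commands $\nu$ at time $r_0$, and let $0<\theta<1$. There is a relatively open interval $O\ni r_0$ in $I$ with the following property. On each $[r,r+h]\subset O$ there is a drift error $g$, smooth in $x$ and zero near both endpoints, such that for every starting state $x$ and every $p$, some non-anticipative disturbance strategy guarantees*
$$p\cdot(\xi(r+h)-x)\ge\int_r^{r+h}H_\delta(p,\tau)\,d\tau-6\theta Mh|p|.\tag{6}$$

*Proof.* Write $H=H_0(\cdot,r_0)$ and $b(u,d)=B_1(r_0)u+B_2(r_0)d$. Let $p_1,\dots,p_N$ be a $\theta$-net of the unit sphere. Let $e_i\in\mathcal E_0$ maximize $p_i\cdot\Delta(r_0)e$.

*Two responses of the disturbance.* Let $\alpha_i$ be a subgradient at $0$ of $\lambda\mapsto H(p_i+\lambda\nu)$. By homogeneity and continuity,
$$H(\mu p_i+\lambda\nu)\ge\mu H(p_i)+\lambda\alpha_i\qquad(\mu\ge0,\ \lambda\in\mathbb R).\tag{7}$$
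We claim that for every $u$ there is $d_i(u)\in\mathcal D$ with
$$p_i\cdot b(u,d_i(u))\ge H(p_i),\qquad\nu\cdot b(u,d_i(u))=\alpha_i .$$
Otherwise the compact convex set $\{(p_i\cdot b(u,d),\nu\cdot b(u,d))\mid d\in\mathcal D\}$ is strictly separated from the ray $[H(p_i),\infty)\times\{\alpha_i\}$. This gives $\mu\ge0$ and $\lambda$ with $\max_d(\mu p_i+\lambda\nu)\cdot b(u,d)<\mu H(p_i)+\lambda\alpha_i$, contradicting (7).

Next write $[-H(-\nu),H(\nu)]=[v_0-\beta,v_0+\beta]$, where $\beta>0$ by (4). For each $u$, the range of $d\mapsto\nu\cdot b(u,d)$ contains this interval. So for each $m$ in it there is $d(u,m)$ with $\nu\cdot b(u,d(u,m))=m$. Choosing least-norm solutions makes both responses Borel measurable.

*The error.* Apply Lemma 2 with $v_i=\alpha_i+\nu\cdot\Delta(r_0)e_i$. Choose $O$ so that, for all inputs and all $\tau\in O$, the velocity $B_1(\tau)u+B_2(\tau)d+\Delta(\tau)e$ is within $\min\{\omega,\theta M\}$ of its *frozen* value at $r_0$. With $s=(\tau-r)/h$, set
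$$g(x,\tau)=\Delta(\tau)\sum_i\psi_i(\nu\cdot x/h,s)\,e_i .$$
This lies in $\mathcal E(\tau)$ because $\mathcal E_0$ is convex and contains $0$.

*The strategy.* Assume $|p|=1$ and choose $i$ with $|p-p_i|\le\theta$. Take $m$ and $y$ from Lemma 2 with $y_0=\nu\cdot x/h$, and play
$$d=\chi(s)\,d_i(u(\tau))+(1-\chi(s))\,d(u(\tau),m(s)).$$
Let $\xi$ be the trajectory with these inputs and the open-loop error $\chi(s)\Delta(\tau)e_i$. Its frozen velocity has $\nu$-component $\chi v_i+(1-\chi)m$. Hence $|\nu\cdot\xi(\tau)/h-y(s)|\le\omega$. By (5), $g(\xi(\tau),\tau)=\chi(s)\Delta(\tau)e_i$, so $\xi$ is the trajectory of $\ell+g$.

The $p_i$-component of the frozen velocity is at least $H_\delta(p_i,r_0)$ when $\chi=1$, and at least $H_\delta(p_i,r_0)-2M$ always. Its average is therefore at least $H_\delta(p_i,r_0)-2\theta M$. Unfreezing the velocity and the Hamiltonian costs $\theta M$ each. Replacing $p_i$ by $p$ on both sides costs $2\theta M$. This proves (6). ∎

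*Proof of Theorem 5.* Fix $\theta\in(0,1)$. The intervals $O$ of Lemma 3 cover almost all of $I$. Their union contains a compact set $K$ with $|I\setminus K|\le\theta$. Divide $I$ into equal steps of length $h\le\theta$, so short that each step meeting $K$ lies in one of these intervals.

Define $g$ by Lemma 3 on the steps meeting $K$, and let $g=0$ on the others. This is a drift error, and it does not depend on $J$. The other steps have total length at most $\theta$. On them, (6) holds for any disturbance with $6\theta$ replaced by $2$.

We now use extremal aiming [9]. For $\lambda>0$, let
$$W(x,\tau)=\max_y\{V_\delta(y,\tau)-|y-x|^2/(2\lambda)\},$$
so that $V_\delta\le W\le V_\delta+\lambda\kappa^2/2$. Suppose a step starts at $(x,r)$. Let $y$ be a maximizer for $W(x,r)$ and put $p=(y-x)/\lambda$, so $|p|\le\kappa$. Player II uses the strategy of Lemma 3 for this $p$, or any disturbance if the step misses $K$. Let $x'$ be the resulting state.

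In the antagonistic game started at $(y,r)$, let the control minimize $p\cdot B_1(\tau)u$ pointwise. The endpoints available to Player II form a compact set. By dynamic programming, one of them, $y'$, satisfies
$$V_\delta(y',r+h)\ge V_\delta(y,r),\qquad p\cdot(y'-y)\le\int_r^{r+h}H_\delta(p,\tau)\,d\tau .$$
Put $\zeta=(y'-y)-(x'-x)$, so $|\zeta|\le2Mh$. Using $y'$ in the definition of $W(x',r+h)$ gives
$$W(x',r+h)\ge W(x,r)-p\cdot\zeta-2M^2h^2/\lambda .$$
By (6), $p\cdot\zeta\le6\theta Mh\kappa$ on steps meeting $K$, and $p\cdot\zeta\le2Mh\kappa$ on the others. Sum over the steps and take $\lambda=M\sqrt h/\kappa$. For every control and every initial state $x$,
$$J(\xi(T))\ge V_\delta(x,t)-M\kappa\Big[\theta\big(6(T-t)+2\big)+\sqrt h\,\big(2(T-t)+\tfrac12\big)\Big].$$
For small $\theta$, this and Lemma 1 prove the *Reach* claim. The *Avoid* value for $J$ is minus the *Reach* value for $-J$, so the same $g$ proves the *Avoid* claim. ∎

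### D. Classification of the Reach Envelope

**Corollary 2.** *Let $J$ be convex. At the initial time $t$, the following hold.*

1. *If $\mathcal D$ is a single point, then $\overline V=\overline V_0=\phi$.*
2. *Suppose $\mathcal D$ is not a single point, $\operatorname{rank}B_1(\tau)<n$ for all $\tau$, and $\mathcal E(\tau)$ is the ball about $0$ of continuous radius $\delta(\tau)>0$. Then $\overline V=V_\delta$.*
3. *If $H_0(\cdot,\tau)$ is concave for all $\tau$, then $\overline V_0=\phi$. If the disturbance commands some direction at almost every time, then $\overline V_0=V_\delta$.*
4. *One of the two hypotheses in 3 always holds when $B_1,B_2$ are constant and either the control is scalar, or $B_1=B_2$ has independent columns and $\mathcal U,\mathcal D$ are coordinate boxes.*

*Proof.* Without a disturbance, every $H_f$ is concave. For a drift error, $H_f-H_0$ is linear in $p$. So 1 and 3 follow from Lemma 1 and Theorems 3 and 5.

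For 2, choose distinct $d',d''\in\mathcal D$ and a vector $l$ with $l\cdot(d'-d'')=1$. The input matrix $B_2(\tau)+wl^\top$ is unmatched unless
$$B_2(\tau)(d'-d'')+w\in\operatorname{range}B_1(\tau).$$
For each $\tau$, this excludes a null set of $w\in\mathbb R^n$. By Fubini's theorem, almost every $w$ gives an unmatched disturbance at almost every time.

Given $\sigma\in(0,1)$, choose such a $w$ with $|w||l\cdot d|\le\sigma\delta(\tau)$ for all $d$ and $\tau$. Apply Theorem 5 to the model $\ell+wl^\top d$ with error radius $(1-\sigma)\delta(\tau)$. The systems obtained belong to $\mathcal F$. Their values approach an antagonistic value whose Hamiltonian differs from the original one by at most $2\sigma|p|\max\delta$. By comparison, that value is within $O(\sigma)$ of $V_\delta$. Let $\sigma\to0$.

For 4, a scalar control with an unmatched disturbance satisfies (4). In all remaining cases, $H_0$ is a linear function plus $\sum_k\beta_k|p\cdot b_k|$ with independent vectors $b_k$. If every $\beta_k\le0$, it is concave. If some $\beta_k>0$, then (4) holds for a unit $\nu$ orthogonal to the other vectors but not to $b_k$. ∎

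**Remark 2** (Open cases). We do not determine $\overline V_0$ in general when neither hypothesis in part 3 holds. This can happen for a matched disturbance with several inputs and non-box input sets, or when the regime changes over time. Nor do we determine $\overline V$ in general for fully actuated models with a disturbance. Lemma 1 still applies in these cases, and Theorem 3(b) gives $\overline V_0=\phi$ when $J=j(q\cdot x)$ and $H_0(p,\tau)+H_0(-p,\tau)\le0$ throughout.

### E. The Lipschitz Constant at the Transition

The envelope $\overline V_0$ can jump when a vanishingly small unmatched disturbance is added. The next result measures how steep the error must be to realize this jump. Its proof is in the Supplementary.

**Theorem 6.** *Let $J$ be convex and let*
$$\ell_\eta=A(\tau)x+B_1u+\eta\,b\,d+c(\tau),\qquad|d|\le1,$$
*with $B_1,b$ constant. Let $\nu$ be a unit vector with $\nu^\top B_1=0$ and $\nu\cdot b=1$. Let the error set $\mathcal E$ be constant and contain $\pm\delta\nu$ for some $\delta>0$. Compute $\phi$ and $V_\delta$ at $\eta=0$, and fix $x,\gamma$ with*
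$$\phi(x,t)<\gamma<V_\delta(x,t).$$
*Let $L(\eta)$ be the infimum of the Lipschitz constants in $x$ of drift errors $g$ with $V_{\ell_\eta+g}(x,t)\ge\gamma$. Then*
$$L(\eta)=\Theta\big(\log(1/\eta)\big)\quad\text{as }\eta\downarrow0,$$
*with constants depending on the fixed data, including $\gamma$.*

## IV. Examples

In the running example, $z=x_1+(T-\tau)x_2$ obeys $\dot z=(T-\tau)u+\eta d+\varepsilon$. Put $\delta'=\delta+\eta$ and $s=T-t\ge\delta'$. The adversaries dominate during the last $\delta'$ units of time, and the control dominates before that. Hence
$$\phi=\max\{0,\ |z|+\delta's-s^2/2\}-\bar r,\qquad V_\delta=\max\{\delta'^2/2,\ |z|+\delta's-s^2/2\}-\bar r .$$
Take $0<\bar r<\delta^2/2$. The antagonistic reach set $\{V_\delta<0\}$ is then empty at every such horizon.

- If $\eta=0$, every admissible system reaches the target from the strip $|z|<\bar r+s^2/2-\delta s$. This strip grows without bound as $s\to\infty$.
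- If $\eta>0$, Theorem 5 gives an admissible system whose reach set is empty.

The first phenomenon occurs for small targets in every controllable underactuated time-invariant model.

**Corollary 3.** *Let $\ell=Ax+B_1u$ be controllable, with $\operatorname{rank}B_1<n$, $0\in\operatorname{int}\mathcal U$, and no disturbance. Let $\mathcal E$ be the ball of radius $\delta$ about $0$, and let $J=|x|-\bar r$. There are $a,c_0,\delta_0>0$ such that, if $0<\delta<\delta_0$ and $0<\bar r<c_0\delta^2$, then $V_\delta(\cdot,t)>0$ everywhere, while $V_f(x,t)=-\bar r$ for all $f\in\mathcal F$ and $|x|\le a$.*

*Proof.* By controllability, $\int_t^TH_\delta(\Phi^\top p,\tau)\,d\tau\le-a'|p|$ for some $a'>0$ and all small $\delta$. So $\phi=-\bar r$ wherever $|\Phi(t)x|\le a'$, and Theorem 3(a) gives the second claim.

Choose a unit $\nu$ with $\nu^\top B_1=0$. For $\tau$ near $T$, we have $H_\delta(\pm\Phi^\top\nu,\tau)\ge\delta/2-C(T-\tau)$, with $C>0$ independent of $\delta$. Put $s=\delta/(2C)$ and use $p=\pm\nu$ in (1) on $[T-s,T]$. By Lemma 1, $V_\delta(\cdot,T-s)\ge\delta^2/(8C)-\bar r$ everywhere. Dynamic programming carries this bound back to time $t$. ∎

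The two examples of [1] fall in different regimes. In the Van der Pol example, the error is in the drift and $H_0=-|p_2|/2$ is concave. By Corollary 1, applied after truncating the vector field away from the feasible tube, its Hopf reach set is safe without a convexity check on $H_\delta$. In the Dubins model with several pursuers, the evader has one input, so the pursuers' inputs are unmatched. By Theorem 5, the antagonistic value is the exact *Avoid* envelope for any Lipschitz cost describing its nonconvex target.

## V. Conclusion

For convex costs, antagonistic error is an exact description of a bounded nonlinearity in the *Avoid* game. In the *Reach* game with drift errors, it is exact when the disturbance commands a direction. When the control dominates the disturbance, the exact answer is instead the Hopf formula. In each of these cases, a better certificate for the same model must use more about the error than its bound. Theorem 6 shows that a Lipschitz bound helps as the disturbance vanishes, but that it must be compared with the logarithm of the disturbance's size. The cases in Remark 2, and an efficient computation of the controller in Theorem 3, remain open.

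## Supplementary

### Proof of Theorem 6

We work in the original coordinates.

**Lower bound.** Let $g$ have Lipschitz constant $L$. Gronwall's inequality and Theorem 3(a) give
$$V_{\ell_\eta+g}(x,t)\le\phi(x,t)+\kappa\eta|b|(T-t)\,e^{(L+\max\|A\|)(T-t)}.$$
If the left side is at least $\gamma>\phi(x,t)$, then $L\ge(T-t)^{-1}\log(1/\eta)-O(1)$.

**Upper bound.** We spend a small part of the error budget on an amplifier that turns the weak disturbance into one of fixed size. The amplifier is a periodic field of alternating sign, resembling the ratchets in [17].

*Step 1: a reference game.* Choose $a\in(0,\delta/2)$ so small that the antagonistic value for $\ell_0$ with error set $\mathcal E'=(1-2a/\delta)\mathcal E$ still exceeds $\gamma$ at $(x,t)$. Put $\alpha=a/16$. Add to $\ell_0$ the unmatched disturbance $\alpha\nu\tilde d$, $|\tilde d|\le1$. This does not lower the antagonistic value.

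By Theorem 5, there are a drift error $g_0$ with values in $\mathcal E'$, a number $\sigma>0$, and a strategy $\tilde{\mathfrak d}$ with the following property. Writing $F=Ax+c+g_0$, the solution of
$$\dot\zeta=F(\zeta,\tau)+B_1u+\alpha\nu\,\tilde{\mathfrak d}[u],\qquad\zeta(t)=x,$$
satisfies $J(\zeta(T))\ge\gamma+\sigma$ for every $u$. None of these objects depends on $\eta$.

We seek $g=g_0+\nu k$ with a scalar field $|k|\le2a$. Such a $g$ takes values in $\mathcal E$.

*Step 2: the amplifier.* Divide $I$ into blocks of length $64h$. Each block has 16 rounds $j=0,\dots,15$, and each round has four phases $i=0,\dots,3$ of length $h$. The sets
$$R_j=\alpha\big(\mathbb Z+[\tfrac j{16},\tfrac j{16}+\tfrac1{32}]\big)$$
are at mutual distance at least $\alpha/32$. Let $Q_j$ be a $32$-Lipschitz staircase function that is locally constant off $R_j$ and satisfies $|Q_j(s)-s|\le\alpha$.

Put $\rho=ah/2$ and $\Lambda=(4/h)\log(1+a/\eta)$. Define the odd function $G$ by
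$$G(y)=\min\{a,\Lambda y,\Lambda(\rho-y)\}\ \text{ on }[0,\rho],\qquad G(y+\rho)=-G(y).$$
In phase $i$ of a round $j$ that starts at time $r$, set
$$q(x,\tau)=Q_j(\nu\cdot F(x,\tau)),\qquad k=q-\nu\cdot F+(-1)^iG\big(\nu\cdot x-(\tau-r)q\big).$$
Then $|k|\le\alpha+a\le2a$. For fixed $h$, the Lipschitz constant of $k$ in $x$ is $O(\log(1/\eta))$.

*Step 3: the disturbance selects the sign of the average.* Let $\xi$ be a trajectory of $\ell_\eta+g$ from $(x,t)$, with $\eta\le a/20$. All such trajectories lie in a compact set and have bounded speed, uniformly in $h$ and $\eta$. For small $h$, the quantity $\nu\cdot F(\xi(\tau),\tau)$ therefore varies by less than $\alpha/32$ in each block. It meets at most one $R_j$ during that block.

So in at least 15 rounds of the block, $q$ is constant along $\xi$. In those rounds, $Y=\nu\cdot\xi-(\tau-r)q$ satisfies
$$\dot Y=(-1)^iG(Y)+\eta d,$$
whatever the control does.

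Suppose $d=1$ throughout the block. Since $G$ vanishes on $\rho\mathbb Z$, the path $Y$ cannot cross a point of $\rho\mathbb Z$ downward. In phase $i$, the field $(-1)^iG$ is nonnegative on $[l\rho,(l+1)\rho]$ whenever $l\equiv i \pmod 2$. The time needed to cross that interval is
$$\int_0^\rho\frac{dy}{G(y)+\eta}\le\frac\rho a+\frac2\Lambda\log(1+a/\eta)=h .$$
Let $l$ be the largest even integer with $l\rho\le Y(r)$. By induction, $Y\ge(l+i+1)\rho$ at the end of phase $i$. Thus $Y$ gains at least $2\rho=ah$ in the round, and the $G$-term of $k$ has integral at least $ah-4h\eta$ over it.

In the remaining round, the integral of that term is at least $-4ah$. Also $|q-\nu\cdot F|\le\alpha$ throughout. Over the whole block,
$$\int k(\xi(\tau),\tau)\,d\tau\ge15(ah-4h\eta)-4ah-64h\alpha=7ah-60h\eta\ge64h\alpha .$$
Since $G$ is odd, $d=-1$ likewise forces $\int k\le-64h\alpha$.

*Step 4: tracking the reference game.* Let
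$$e(\tau)=\int_t^\tau\big(k(\xi(s),s)-\alpha\,\tilde{\mathfrak d}[u](s)\big)\,ds .$$
Player II plays $d=1$ in a block if $e\le0$ at its start, and $d=-1$ otherwise. This strategy is non-anticipative. By Step 3, the increment of $e$ over the block is nonnegative in the first case and nonpositive in the second. Since $|\dot e|\le3a$, we obtain $|e|\le192ah$ at the ends of blocks and $|e|\le384ah$ at all times. Moreover,
$$\xi(\tau)-\zeta(\tau)=\int_t^\tau\big(F(\xi,s)-F(\zeta,s)\big)\,ds+\nu e(\tau)+\eta b\int_t^\tau d(s)\,ds .$$
Gronwall's inequality gives $|\xi(T)-\zeta(T)|\le C(h+\eta)$, where $C$ does not depend on $h$, $\eta$ or $u$. Fix $h$ small enough for Step 3 and with $\kappa Ch\le\sigma/4$. For all small $\eta$, Player II then guarantees $J(\xi(T))\ge\gamma+\sigma/2$.

Finally, $k$ is only piecewise continuous in time. For each fixed $\eta$, average it over a short time window, extending it constantly in time beyond $T$. This makes it continuous and preserves both its bound and its Lipschitz constant in $x$. As the window shrinks, the averages converge to $k$ in $L^1$ in time, uniformly on compact sets of states. By Gronwall's inequality, the trajectories from $x$ converge uniformly over all inputs. For a sufficiently short window the value is therefore at least $\gamma$, and $L(\eta)=O(\log(1/\eta))$. ∎
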